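\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Critical Patch Size Problem in Sparse Random Graphs\\ with a General Growth Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population grows at the vertices of a graph, diffuses along the edges and dies at sink vertices. Under logistic growth, a Dirichlet eigenvalue decides whether it persists. Under an Allee effect this criterion fails. We study every $C^1$ growth law $f$ with $f(0)=0\geq f(1)$, on random graphs of bounded mean degree in which a randomly chosen fraction $\sigma\in(0,1)$ of the vertices are sinks.

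For $\G(n,c/n)$, and for random graphs with given degrees of bounded second moment, we prove that the largest equilibrium biomass converges to its value on the limiting Galton--Watson tree, for all but countably many $\sigma$. For random $d$-regular graphs, $d\geq3$, we also decide survival itself, in terms of an explicit one-dimensional quantity $\Lambda_d(f)$. If $\Lambda_d(f)<0$, survival has a sharp threshold in $\sigma$, equal to the threshold of the tree, and every viable patch has linear size. If in addition the Allee effect is strong, the biomass is either zero or bounded away from zero. If $\Lambda_d(f)>0$, a patch of bounded size keeps the survival probability away from zero for every $\sigma<1$. The borderline case $\Lambda_d(f)=0$ is not treated.
\end{abstract}

\section{Introduction}

How much habitat does a population need? Skellam \cite{Sk} and Kierstead and Slobodkin \cite{KS} answered by linearizing at zero density: the population persists when its growth rate exceeds the principal Dirichlet eigenvalue of the habitat. The answer is correct when per capita growth is largest at low density. It fails for species with an Allee effect, which reproduce poorly when rare. If the effect is strong, the empty state is linearly stable in every habitat, and the linearization says nothing about persistence.

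Apollonio, Tora and Vergni \cite{ATV} studied the problem on the binomial random graph $\G(n,p)$ with $s$ sinks. They proved that the Dirichlet eigenvalue is asymptotic to $sp$ when $sp\gg\log n$ and $\lim s/n<1$. Pirani and Sundaram \cite{PS} had found the same asymptotics for $s=o(\sqrt{np})$ above the connectivity threshold. The Allee effect is listed in \cite{ATV} as an open direction. We take it up for habitats of bounded mean degree, where a site sees only a few sinks and their effect does not average out.

Bistable dynamics on random networks has been studied by simulation and mean-field reduction \cite{KKM,GBB}. On bounded time intervals, dynamics on a sparse graph is known to follow the dynamics on its local limit \cite{LRW}. Persistence requires the opposite order of limits, with time tending to infinity first. The order matters, because a vanishing fraction of the sites can start a collapse that reaches all the others (Remark~\ref{rem:nonlocal}). The closest rigorous results that we know concern discrete states. The $k$-core of a random graph has the size predicted by a branching process \cite{PSW}, and Riordan \cite{Ri} proved this by local arguments. Cooley, Lee and Ravelomanana \cite{CLR} exchanged the two limits for message passing over a finite alphabet, assuming that the limiting fixed point is stable.

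We exchange the limits for the largest equilibrium of a reaction-diffusion equation with a general growth law, at all but countably many sink densities and with no stability assumption (Theorem~\ref{thm:lln}). Our main result (Theorem~\ref{thm:main}) concerns random regular graphs. It gives a condition on the growth law, optimal except for a borderline case, under which survival has a sharp threshold. It also identifies the threshold and shows that viable patches must then have linear size. Finally, for a strong Allee effect on $\G(n,c/n)$ with $c$ large, we show that the parameter $sp$ of \cite{ATV} locates a jump of the biomass (Theorem~\ref{thm:bin}).

\section{Survival under a general growth law}

A \emph{growth law} is a function $f\in C^1([0,1])$ with $f(0)=0$ and $f(1)\leq0$. It has a \emph{strong Allee effect} if $f'(0)<0$. We set
\[
F(y)=\int_0^yf,\qquad K=\max(1,\max|f'|),\qquad \rho^*=\sup_{0<y\leq1}\frac{f(y)}{y}.
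\]
A \emph{habitat} $(G,S)$ is a locally finite graph $G$ with a set $S$ of sinks. We write $d_i$ for degrees, $A$ for the adjacency matrix, and $(Lu)_i=\sum_{j\sim i}(u_i-u_j)$ for the Laplacian. In multigraphs, neighbors are counted with multiplicity. The number of neighbors of $i$ in $S$ is $z_i$. A superscript $(S)$ deletes the rows and columns of the sinks. For finite $G$, the Dirichlet eigenvalue $\xi^{(S)}$ is the least eigenvalue of $L^{(S)}$.

The densities $u_i\in[0,1]$ evolve by
\begin{equation}\label{eq:dyn}
\partial_tu_i+(Lu)_i=f(u_i)\quad(i\notin S),\qquad u_i=0\quad(i\in S).
\end{equation}
A \emph{subsolution} is a $[0,1]$-valued function that vanishes on $S$ and satisfies $(Lu)_i\leq f(u_i)$ off $S$. Equivalently, $u\leq Tu$, where $Tu=0$ on $S$ and
\[
(Tu)_i=\frac{\sum_{j\sim i}u_j+Ku_i+f(u_i)}{d_i+K}\qquad(i\notin S).
\]
The map $T$ preserves order and the range $[0,1]$. Hence $T^k\one$ decreases to a steady state $u^*$ that dominates every subsolution. Three properties follow at once. Adding sinks lowers $u^*$. On each \emph{cluster}, that is, each component of $G-S$, the function $u^*$ is either positive or identically zero. The lift of $u^*$ to the universal covering tree is the $u^*$ of that tree.

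As in \cite{ATV}, a habitat is \emph{healthy} if the population can persist, which here means $u^*\neq0$, and \emph{deadly} otherwise. A vertex set is a \emph{viable patch} if the habitat whose sinks are all the other vertices is healthy. If $G$ has $n$ vertices, the \emph{biomass} is $M(G,S)=\frac1n\sum_iu^*_i$.

On a finite graph, the comparison principle \cite{Sm} shows that the solution of \eqref{eq:dyn} started from $\one_{S^c}$ decreases to $u^*$ and dominates all other solutions. So in a deadly habitat every population dies out. Moreover, the energy
\[
\mathcal E(u)=\tfrac12\langle u,Lu\rangle-\sum_iF(u_i)
\]
does not increase along solutions.

On a rooted tree, $u^*$ is described by a cavity recursion. It is a continuous version of the one used in \cite{DSS} for hysteresis in the random-field Ising model. Let $\mathcal R$ be the set of non-decreasing right-continuous maps $[0,1]\to[0,1]$, ordered pointwise. For a finite list $h=(h_1,\dots,h_k)$ in $\mathcal R$, put $\Pi_h(y)=f(y)+\sum_j(h_j(y)-y)$ and
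\[
\phi(h)(x)=\max\{y\in[0,1]:x-y+\Pi_h(y)\geq0\},\qquad
\psi(h)=\max\{y\in[0,1]:\Pi_h(y)\geq0\}.
\]
By upper semicontinuity, the maxima exist and $\phi(h)\in\mathcal R$. Both maps are monotone in $h$.

The \emph{response} $h_v(x)$ of a non-root vertex $v$ is the largest value at $v$ of a subsolution on the subtree of $v$, when the parent of $v$ is held at $x$. It is a decreasing limit of continuous non-decreasing functions, so $h_v\in\mathcal R$. Sinks have $h_v=0$. At other vertices, optimizing the subtrees of the children $w$ separately gives $h_v=\phi((h_w)_w)$. In the same way, $u^*_o=\psi((h_w)_w)$ at a non-sink root $o$.

Conversely, suppose that functions $a_v\in\mathcal R$ vanish at the sinks and satisfy $a_v\leq\phi((a_w)_w)$ at the other non-root vertices. Then, at a non-sink root,
\begin{equation}\label{eq:unroll}
u^*_o\geq\psi\big((a_w)_{w\sim o}\big).
\end{equation}
Indeed, give $o$ the value on the right, and give each further non-sink $v$ the value of $\phi((a_w)_w)$ at the value of its parent. The result is a subsolution.

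\subsection{Recall on sparse random graphs}\label{sec:recall}

We write w.h.p.\ for ``with probability tending to one''. A \emph{sparse random habitat} $H_n=(G_n,S_n)$ is defined as follows. The graph $G_n$ is uniform among the simple graphs on $[n]$ with given degrees. The empirical degree law converges to the law of a variable $D$ with $\bar d=\E D>0$, and $\sum_id_i^2=O(n)$. We also allow $\G(n,c/n)$, which reduces to this case, with $D$ Poisson, by conditioning on its degrees. The set $S_n$ is an independent uniform set of $s_n$ vertices, where $s_n/n\to\sigma\in(0,1)$.

In the configuration model, half-edges are paired uniformly at random. Under our assumptions the result is simple with probability bounded away from zero \cite{Ja}. So w.h.p.\ statements may be proved in that model.

Let $\Pm(N=j)=(j+1)\Pm(D=j+1)/\bar d$, and note that $\E N<\infty$. Let $\mathbb T$ be the Galton--Watson tree with offspring law $D$ at the root and $N$ elsewhere, in which each vertex is independently a sink with probability $\sigma$. Averages over $H_n$ of bounded functions of bounded neighborhoods converge in probability to their means on $\mathbb T$ \cite[Chapter 4]{vdH}. The tree $\mathbb T$ is unimodular, so a property that holds almost surely at the root holds almost surely at all vertices \cite[Lemma 2.3]{AL}. Define
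\[
m(\sigma)=\E\,u^*_o\ \text{ on }\mathbb T,\qquad \sigma_c=\sup\{\sigma\in(0,1):m(\sigma)>0\},
\]
with $\sup\emptyset=0$. The function $m$ is non-increasing. Since $u^*\leq T^k\one$, and $T^k\one$ depends on bounded neighborhoods, for every $\eps>0$ we have
\begin{equation}\label{eq:upper}
M(H_n)\leq m(\sigma)+\eps\quad\text{w.h.p.}
\end{equation}

For the random $d$-regular graph, $d\geq3$, put $\kappa=d-2\sqrt{d-1}$. We use three known facts.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} For every $\eps>0$, w.h.p.\ the second smallest eigenvalue $\lambda_2$ of $L$ is at least $\kappa-\eps$ \cite{Fr}.
\item\label{R2} For every $\delta>0$ there is $\alpha>0$ such that w.h.p.\ every set of $j\leq\alpha n$ vertices spans at most $(1+\delta)j$ edges \cite[Theorem 4.16]{HLW}.
\item\label{R3} The number of triangles tends to a Poisson variable of positive mean. W.h.p.\ no connected subgraph of a given bounded size has more edges than vertices \cite[Chapter 9]{JLR}.
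\end{enumerate}
By the Cauchy--Schwarz inequality, a vector $v$ with at most $j$ non-zero entries satisfies
\begin{equation}\label{eq:small}
\langle v,Lv\rangle\geq\lambda_2(1-j/n)\|v\|^2.
\end{equation}

\section{Results}

The first result is a law of large numbers for the biomass.

\begin{theorem}\label{thm:lln}
Let $f$ be a growth law and let $H_n$ be a sparse random habitat with sink density $\sigma\in(0,1)$. For every $\eps>0$, w.h.p.
\[
m(\sigma+)-\eps\leq M(H_n)\leq m(\sigma)+\eps,
\]
where $m(\sigma+)$ is the right limit. In particular, $M(H_n)\to m(\sigma)$ in probability for all but countably many $\sigma$.
\end{theorem}

This does not yet decide survival, since a population might persist with biomass $o(1)$. On regular graphs, the obstruction turns out to be a population living in a tube around a cycle. For $\ell\geq0$ and $a=(a_0,\dots,a_\ell)\in(0,1]^{\ell+1}$, set $a_{\ell+1}=0$ and
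\begin{align*}
g_0(a)&=(d-2)(a_1-a_0)+f(a_0),\\
g_j(a)&=a_{j-1}+(d-1)a_{j+1}-da_j+f(a_j)\qquad(1\leq j\leq\ell).
\end{align*}
These are the net growth rates when the density at distance $j$ from the cycle is $a_j$. By analogy with the Collatz--Wielandt formula, define
\[
\Lambda_d(f)=\sup_{\ell,\,a}\ \min_{0\leq j\leq\ell}\frac{g_j(a)}{a_j}.
\]

\begin{theorem}\label{thm:main}
Let $f$ be a growth law. Let $H_n=(G_n,S_n)$ be a sparse random habitat with sink density $\sigma\in(0,1)$, where $G_n$ is the random $d$-regular graph and $d\geq3$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\Lambda_d(f)<0$, then $\sigma_c<1$ and
\[
\lim_{n\to\infty}\Pm(H_n\text{ is healthy})=
\begin{cases}1&\text{if }\sigma<\sigma_c,\\0&\text{if }\sigma>\sigma_c.\end{cases}
\]
\item If $\Lambda_d(f)<0$, there is $\beta>0$ such that w.h.p.\ every viable patch of $G_n$ has at least $\beta n$ vertices. If also $f'(0)<0$, then w.h.p.\ every set $S\subseteq[n]$ has $M(G_n,S)=0$ or $M(G_n,S)\geq\beta$. In that case $m\geq\beta$ on $(0,\sigma_c)$, while $m=0$ on $(\sigma_c,1)$.
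\item If $\Lambda_d(f)>0$, then with probability bounded away from zero $H_n$ contains a sink-free viable patch of bounded size, and so is healthy.
\item If $\max f'<d-2\sqrt{d-1}$ and $\max f>0$, then $\Lambda_d(f)<0$ and $0<\sigma_c<1$.
\end{enumerate}
\end{theorem}

For example, take the standard Allee law $f(y)=\rho y(1-y)(y-\theta)$, with $0<\theta<1$ and $0<\rho<3\kappa$. Then $\max f'\leq\rho/3$, so (i), (ii) and (iv) apply. As sinks are added, the biomass stays above $\beta$ up to the density $\sigma_c\in(0,1)$. Beyond it, every population dies out. The empty state is linearly stable throughout.

The graph $\G(n,c/n)$ has isolated non-sink vertices w.h.p., so it is healthy whenever $\max f>0$. There the relevant transition is a jump of the biomass.

\begin{theorem}\label{thm:bin}
Let $f$ be a growth law with $f'(0)<0<\rho^*$, and let $\theta$ be its smallest positive zero. For every $\eps>0$ and all sufficiently large $c$, the function $m$ of $\G(n,c/n)$ has a point $\sigma^*$ such that
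\[
|c\sigma^*-\rho^*|\leq\eps,\qquad m\geq\theta-\eps\ \text{ on }(0,\sigma^*),\qquad m\leq\eps\ \text{ on }(\sigma^*,1).
\]
\end{theorem}

Here $c\sigma=\lim s_np_n$ is the quantity that governs the linear problem in \cite{ATV}.

\section{Proofs}

We need six lemmas. The first three give Theorem~\ref{thm:lln}, and the other three give Theorem~\ref{thm:main}. As in \cite{Ri}, we gain room by changing a parameter slightly and by avoiding an exceptional set of its values.

Lemmas~\ref{lem:cavity} and~\ref{lem:stop} concern an abstract message passing scheme on the configuration model. Let $\Sigma$ be a finite partially ordered set with least element $0$ and greatest element $\top$. Let $\chi$ map finite lists in $\Sigma$ to $\Sigma$, symmetrically and non-decreasingly in each entry. Order the vertices uniformly at random, and let $V_s$ consist of the first $s$. Write $\bar e$ for the partner of a half-edge $e$, and $\vol$ for the number of half-edges of a vertex set.

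With $V_s$ as sinks, the message sent along $e$ in round $t$ is $X^s_t(e)=0$ if $e$ belongs to a sink. Otherwise
\[
X^s_0(e)=\top,\qquad X^s_{t+1}(e)=\chi\big(X^s_t(\bar e'):e'\neq e\text{ at the vertex of }e\big).
\]
The messages are non-increasing in $s$ and in $t$, and reach final values $X^s_\infty(e)$.

Let $\mathcal U$ be the family of non-empty upward closed subsets of $\Sigma\setminus\{0\}$. For laws on $\Sigma$, write $\mu\succeq\mu'$ if $\mu(U)\geq\mu'(U)$ for all $U\in\mathcal U$. Define
\[
\Psi_\sigma\mu(U)=(1-\sigma)\,\Pm\big(\chi(b_1,\dots,b_N)\in U\big)\qquad(U\in\mathcal U),
\]
where the $b_j$ are independent with law $\mu$. This map preserves $\succeq$ and is uniformly continuous in $(\sigma,\mu)$. Its iterates from $\sigma\delta_0+(1-\sigma)\delta_\top$ are the laws $\mu_{\sigma,t}$ of the messages on the tree. They decrease to a fixed point $\mu_\sigma$, which is non-increasing in $\sigma$ and dominates every $\mu$ with $\Psi_\sigma\mu\succeq\mu$.

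Fix $\sigma\in(0,1)$ and let $P=V_{\lfloor\sigma n/2\rfloor}$. Let $\nu^s_t$ be the empirical law of the messages $X^s_t(\bar e)$ received by the half-edges $e$ of $P$. Let $\omega^s_t$ be the empirical law of all messages in round $t$. Both laws are non-increasing in $s$ and $t$.

The first lemma says that the tree recursion is a valid lower bound in all rounds at once, at the price of a bounded number of extra sinks.

\begin{lemma}\label{lem:cavity}
Let $\sigma<\sigma^+<1$ and $\eps>0$. There is $k$ such that, for all large $n$ and each $s$ with $\lfloor\sigma n\rfloor\leq s\leq\sigma^+n$, with probability at least $1-\eps$,
\begin{equation}\label{eq:cavity}
\min\{\nu^s_{t+1}(U),\,\omega^s_{t+1}(U)\}\geq\Psi_{s/n}\nu^{s+k}_t(U)-\eps\qquad\text{for all }t\geq0,\ U\in\mathcal U.
\end{equation}
\end{lemma}

\begin{proof}
We use the following form of the Glivenko--Cantelli theorem. Sample $k$ non-negative non-increasing sequences $Y(t)$ with $\E Y(0)^2\leq C$, independently or without replacement. Then their average converges in probability to $\E Y(t)$ as $k\to\infty$, uniformly in $t$, at a rate depending only on $C$. To see this, cut the time axis into at most $1+\sqrt C/\eta$ intervals on which the mean varies by at most $\eta$, and apply Chebyshev's inequality at their ends.

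Write $\approx$ for equality up to an error whose supremum over $t$ tends to zero in probability, uniformly in $s$, as $n\to\infty$ and then $k\to\infty$. Fix $U$. For any vertex $v$, let $Y^s_v(t)$ count the half-edges $e$ of $v$ such that $\bar e$ belongs to $P$ and
\[
\chi\big(X^s_t(\bar e'):e'\neq e\text{ at }v\big)\in U.
\]
Then $Y^{s+k}_v(t)\leq Y^s_v(t)\leq d_v$, and both counts are non-increasing in $t$. We average them over $B=V_{s+k}\setminus V_s$.

Given the graph, $P$ and $V_s$, the set $B$ is a uniform sample from the complement of $V_s$. Hence
\begin{equation}\label{eq:before}
\frac1k\sum_{v\in B}Y^s_v(t)\approx\frac{\vol P}{n-s}\,\nu^s_{t+1}(U)\approx\frac{\sigma\bar d/2}{1-s/n}\,\nu^s_{t+1}(U).
\end{equation}

Next condition instead on $P$, on $S=V_{s+k}$, and on the pairs with both half-edges outside $S$. This determines every $X^{s+k}_t(e)$. It also determines the empirical law $\pi_t$ of the messages received by $S$. Let $O$ be the set of unpaired half-edges outside $S$. The pairing is completed by a uniform injection of $O$ into the half-edges of $S$, followed by a uniform pairing of the rest. So the message sequences received by $P$ are a sample without replacement from those received by $S$, and $\nu^{s+k}_t\approx\pi_t$.

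Under this conditioning, $B$ is a uniform $k$-subset of $S\setminus P$. Its degrees are therefore asymptotically independent copies of $D$. Reveal the partners of its half-edges one at a time. Each partner equals a given unused element of $O$ with probability $(1+o(1))/\vol S$, and otherwise is a uniform unused half-edge of $S$. Since $\#O/\vol S\approx1-s/n$, it belongs to $P$ with probability $\approx(s/n)\vol P/\vol S\approx\sigma/2$.

Thus, up to a vanishing error in total variation, the half-edges of $B$ have independent partners, whose messages in round $t$ have law $\pi_t$. The sequences $Y^{s+k}_v$, $v\in B$, are then independent and identically distributed. With $b_j$ independent of law $\pi_t$, we obtain
\begin{equation}\label{eq:after}
\frac1k\sum_{v\in B}Y^{s+k}_v(t)\approx\frac{\sigma\bar d}2\,\Pm\big(\chi(b_1,\dots,b_N)\in U\big)\approx\frac{\sigma\bar d/2}{1-s/n}\,\Psi_{s/n}\nu^{s+k}_t(U).
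\end{equation}
The left side of \eqref{eq:before} is at least that of \eqref{eq:after}. This proves the bound for $\nu$. For $\omega$, drop the condition that $\bar e$ belongs to $P$ from the definition of $Y$. The factor $\sigma/2$ then becomes $1$ in both displays, and $\omega^s_{t+1}$ replaces $\nu^s_{t+1}$.
\end{proof}

A linear reserve of sinks therefore postpones any collapse for a linear number of rounds. We now show that the scheme stops before then.

\begin{lemma}\label{lem:stop}
For almost every $\sigma\in(0,1)$ the following holds, with $s=\lfloor\sigma n\rfloor$. For every $\eps>0$ there is $R$ such that
\[
\limsup_{n\to\infty}\Pm\big(\#\{e:X^s_R(e)\neq X^s_\infty(e)\}>\eps n\big)\leq3\eps.
\]
\end{lemma}

\begin{proof}
Take $\sigma$ at which the monotone functions $\sigma\mapsto\mu_\sigma(U)$ are all differentiable, with derivatives $-\gamma_U$.

\emph{Step 1: the fixed point attracts from below.} For $\sigma'<\sigma''<1$,
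\begin{equation}\label{eq:gain}
\Psi_{\sigma'}\mu_{\sigma''}(U)=\frac{1-\sigma'}{1-\sigma''}\,\mu_{\sigma''}(U)\geq(1+\sigma''-\sigma')\,\mu_{\sigma''}(U).
\end{equation}
For $\vartheta\in(0,1)$, as $x\downarrow0$,
\[
(1+x)\mu_{\sigma+x}(U)-\mu_{\sigma+\vartheta x}(U)=x\big(\mu_\sigma(U)-(1-\vartheta)\gamma_U\big)+o(x).
\]
If $\mu_\sigma(U)=0$, the left side vanishes. Choose $\vartheta$ so close to $1$ that the coefficient of $x$ is positive for all other $U$. Then for some $\delta\in(0,1-\sigma)$ we have $\Psi_\sigma\mu_{\sigma+x}\succeq\mu_{\sigma+\vartheta x}$ whenever $0<x\leq\delta$. Writing $\underline\mu=\mu_{\sigma+\delta}$, we get
\begin{equation}\label{eq:attract}
\Psi_\sigma^R\underline\mu\succeq\mu_{\sigma+\vartheta^R\delta}\longrightarrow\mu_\sigma\qquad(R\to\infty).
\end{equation}

\emph{Step 2: no collapse for linearly many rounds.} We may decrease $\eps$ so that $\eps\leq\frac\delta2\underline\mu(U)$ whenever $\underline\mu(U)>0$. Take $k$ from Lemma~\ref{lem:cavity} with $\sigma^+=\sigma+\delta/2$. Put $J=\lfloor\delta n/(4k)\rfloor$ and $s(j)=\lfloor\sigma^+n\rfloor-jk$ for $0\leq j\leq J$. Let $\tau_j\leq\infty$ be the first $t$ at which $\nu^{s(j)}_t\succeq\underline\mu$ fails.

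Monotonicity gives $\tau_j\geq\tau_{j-1}$. W.h.p.\ $\tau_0\geq1$, because $\nu^{s(0)}_0(U)\to1-\sigma^+>\underline\mu(U)$. If $\tau_{j-1}\geq1$ and \eqref{eq:cavity} holds at $s(j)$, then \eqref{eq:gain} gives $\tau_j\geq\tau_{j-1}+1$. By Markov's inequality, with probability at least $1-2\eps$, \eqref{eq:cavity} holds for at least half of the indices $j=1,\dots,J$. So with probability at least $1-2\eps-o(1)$,
\begin{equation}\label{eq:late}
\nu^{s(J)}_{t_n}\succeq\underline\mu,\qquad\text{where }t_n=\lfloor J/2\rfloor\geq\frac{\delta n}{9k}.
\end{equation}

\emph{Step 3: the scheme has already stopped.} Choose $\eta>0$ with $5\eta\bar d\,\#\mathcal U<\min\{\eps,\delta/(9k)\}$. By \eqref{eq:attract}, there is $R\geq1$ such that for all $U$
\[
\Psi^R_\sigma\underline\mu(U)\geq\mu_\sigma(U)-\eta,\qquad\mu_{\sigma,R}(U)\leq\mu_\sigma(U)+\eta.
\]
Apply Lemma~\ref{lem:cavity} again, with a much smaller error $\eps'$ and its associated $k'$, at the $R$ values $s+(R-1)k',\dots,s+k',s$. For large $n$ we have $s+Rk'\leq s(J)$, so \eqref{eq:late} gives $\nu^{s+Rk'}_{t_n}\succeq\underline\mu$. Chain the $R$ inequalities, using the bound for $\omega$ in the last one, and use the uniform continuity of $\Psi$. If $\eps'$ is small enough, then with probability at least $1-3\eps-o(1)$, for all $U$,
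\[
\omega^s_{t_n+R}(U)\geq\mu_\sigma(U)-2\eta,\qquad\omega^s_R(U)\leq\mu_\sigma(U)+2\eta.
\]
The second inequality comes from local convergence.

Each change of a message lowers $\sum_U\omega^s_t(U)$ by at least $1/\vol[n]$. So the $t_n$ rounds after round $R$ contain at most $4\eta\,\#\mathcal U\vol[n]<\min\{\eps n,t_n\}$ changes. Hence one of these rounds contains no change, and after it nothing changes again.
\end{proof}

Responses range over an infinite set, and rounding them down could itself cause a collapse. The next lemma pays for the rounding by removing a few sinks. Here $h_v$ denotes the response of a non-root vertex of $\mathbb T$.

\begin{lemma}\label{lem:finite}
Let $0<\sigma_0<\sigma_2<1$ and $\eps>0$, and compute $h_v$ at sink density $\sigma_2$. Assume $\Pm(h_v(0)>0)>0$ and $\Pm(N\geq2)>0$. There are a finite set $\Sigma\subset\mathcal R$, containing $0$ and closed under pointwise maximum, and a law $\mu$ on $\Sigma$, with the following properties.
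\begin{enumerate}[label={\rm(\alph*)}]
\item If $\chi(b)$ is the largest element of $\Sigma$ below $\phi(b)$, then $\Psi_{\sigma_0}\mu\succeq\mu$.
\item A variable $b$ of law $\mu$ can be coupled with $h_v$ so that $\Pm(b\geq h_v)\geq1-\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\sigma_1\in(\sigma_0,\sigma_2)$. Independently, call each vertex \emph{dead}, \emph{revived} or \emph{open}, with probabilities $\sigma_1$, $\sigma_2-\sigma_1$ and $1-\sigma_2$. In computing $h$, both dead and revived vertices are sinks. Below, $w$ ranges over the children of $v$, and $c_v=1/(d_v+K)$.

\emph{Step 1: margins.} Set $\eta_v=0$ if $v$ is not open. For open $v$, let
\[
\eta_v=\frac{c_v}4\,e_v,\qquad e_v=\max\Big(\{0\}\cup\{\eta_w\}_w\cup\{c_wh_v(0):w\text{ revived}\}\Big).
\]
We take the least solution, obtained by iterating from zero. Then $\eta_v$ is a function of the subtree of $v$.

Put $\zeta_v=1-h_v(1)$. For open $v$, the inequality defining $h_v(1)$ and the bound $f(y)\leq K(1-y)$ give $\zeta_v\geq c_v\sum_w\zeta_w$. Revived vertices have $\zeta_w=1$. Induction along the iteration therefore yields
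\begin{equation}\label{eq:room}
h_v(1)+2\eta_v\leq1.
\end{equation}

Let $v$ be open. Suppose that $a=(a_w)_w$ is a list in $\mathcal R$ with $a_w\geq h_w+\eta_w$ for all $w$, and $a_w(y)\geq c_wy$ for revived $w$. We claim that
\begin{equation}\label{eq:margin}
\phi(a)(x)\geq h_v(x')+2\eta_v\qquad\text{whenever }x,x'\in[0,1],\ x'\leq x+2\eta_v.
\end{equation}
Let $y=h_v(x')\geq h_v(0)$ and $y'=y+2\eta_v$, so that $y'\leq1$ by \eqref{eq:room}. The hypotheses give $\Pi_a(y)\geq\Pi_h(y)+e_v$, where $h=(h_w)_w$. The function $z\mapsto-z+\Pi_a(z)+z/c_v$ is non-decreasing. Hence
\[
x-y'+\Pi_a(y')\geq\big(x'-y+\Pi_h(y)\big)+e_v-2\eta_v-\frac{2\eta_v}{c_v}\geq0,
\]
because $2\eta_v\leq2\eta_v/c_v=e_v/2$. This proves \eqref{eq:margin}.

\emph{Step 2: small margins do not percolate.} With positive probability, $v$ is open, one child is revived, and another has $h_w(0)>0$. Then $h_v(0)>0$ and $\eta_v>0$. So $q=\Pm(\eta_v=0)<1$.

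Let $\Gamma(z)=\sigma_2+(1-\sigma_2)\E z^N$. If $v$ is open and $\eta_v=0$, then every $\eta_w=0$. Thus $q\leq\Gamma(q)$, and strict convexity gives
\[
\Gamma'(q)<\frac{1-\Gamma(q)}{1-q}\leq1.
\]
For an integer $\ell$, call an open vertex \emph{firm} if $\eta_v\geq1/\ell$, and \emph{loose} otherwise. Every child of a loose vertex has $\eta_w<4/(c_v\ell)$. Impose this condition only on the children off a given path. Then the expected number of descending paths of $j$ edges from a vertex, whose first $j$ vertices are loose, is at most $\lambda^j$, where
\[
\lambda=(1-\sigma_2)\,\E\Big[N\,q\big(4(N+1+K)/\ell\big)^{N-1}\Big],\qquad q(x)=\Pm(\eta_v<x).
\]
By dominated convergence, $\lambda\to\Gamma'(q)$ as $\ell\to\infty$. Fix $\ell$ with $\lambda<1$. Almost surely, all connected sets of loose vertices are then finite.

\emph{Step 3: rounding up.} Put $x^+=\min\{1,(\lfloor\ell x\rfloor+1)/\ell\}$ and define
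\[
a_v(x)=\begin{cases}
0&v\text{ dead},\\
c_vx&v\text{ revived},\\
\lceil\ell(h_v(x^+)+\eta_v)\rceil/\ell&v\text{ firm},\\
\phi((a_w)_w)(x)&v\text{ loose}.
\end{cases}
\]
The last line is a finite recursion, by Step 2. For firm $v$ we have $a_v(x)\leq h_v(x^+)+2\eta_v\leq1$, so $a_v$ belongs to a fixed finite set of step functions in $\mathcal R$.

We have $a_v\geq h_v+\eta_v$ for all $v$. For loose vertices this follows from \eqref{eq:margin} by induction, and for the others it is immediate. We also have $a_v\leq\phi((a_w)_w)$ whenever $v$ is not dead. For firm $v$ this is \eqref{eq:margin} with $x'=x^+$. For revived $v$ it follows from $x-y+\Pi_a(y)\geq x-y/c_v$, which holds for any list $a$ indexed by the children.

\emph{Step 4: truncation.} Let $Z_v=0$ for dead or firm $v$, let $Z_v=d_v$ for revived $v$, and let $Z_v=d_v+\sum_wZ_w$ for loose $v$. These numbers are almost surely finite. The function $b_v=a_v\one\{Z_v\leq R\}$ has finitely many possible values. Let $\mu$ be its law, and let $\Sigma$ be generated by these values and $0$ under maxima. For large $R$, (b) holds.

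If $v$ is not dead, then $b_v\leq\chi((b_w)_w)$, except possibly on the event $E_R$ that $v$ is firm and some $Z_w>R$. We have $\Pm(E_R)\to0$. The values of $a_v$ at firm vertices form a finite set that does not depend on $R$. So, given $\gamma>0$, for large $R$ each such value $b$ satisfies
\[
\Pm(E_R,\ a_v=b)\leq\gamma\,\Pm(v\text{ firm},\ a_v=b).
\]
The $b_w$ are independent with law $\mu$, and independent of whether $v$ is dead. It follows that $\Psi_{\sigma_1}\mu(U)\geq(1-\gamma)\mu(U)$ for all $U\in\mathcal U$. Choosing $\gamma$ with $(1-\gamma)(1-\sigma_0)\geq1-\sigma_1$ gives (a).
\end{proof}

In the remaining lemmas, $G_n$ is the random $d$-regular graph, $\Lambda=\Lambda_d(f)$ and $r=f'(0)$.

\begin{lemma}\label{lem:Lambda}
We have $r-\kappa\leq\Lambda\leq\rho^*-\kappa$.
\end{lemma}

\begin{proof}
Let $q=\sqrt{d-1}$, so that $\kappa=(q-1)^2$. Given $a$, choose $j$ maximizing $q^ja_j$. If $j\geq1$, then $g_j(a)/a_j\leq2q-d+\rho^*$. If $j=0$, then $g_0(a)/a_0\leq(d-2)(1/q-1)+\rho^*\leq\rho^*-\kappa$. This proves the upper bound.

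For the lower bound, take $\ell\geq1$ and $a_j=tq^{-j}\sin\frac{\pi(j+x)}{\ell+1+x}$, with $x>0$ so small that $a_1\geq a_0$. Then for all $j$,
\[
\frac{g_j(a)}{a_j}\geq2q\cos\frac{\pi}{\ell+1+x}-d+\frac{f(a_j)}{a_j}.
\]
Let $t\to0$ and then $\ell\to\infty$.
\end{proof}

The next lemma says that a population which persists despite linear stability of the empty state must be macroscopic.

\begin{lemma}\label{lem:gap}
Assume $\Lambda<0$. For every $\eps>0$ there is $\beta>0$ such that w.h.p.\ the following holds. Every $S$ for which $(G_n,S)$ is healthy and $\xi^{(S)}\geq r+2\eps$ satisfies $M(G_n,S)\geq\beta$.
\end{lemma}

\begin{proof}
We may assume $3\eps\leq|\Lambda|$. Constants $C$ depend only on $d$, $f$ and $\eps$. Choose $y_0\in(0,1)$ with $f'\leq r+\eps$ on $[0,y_0]$. Let $u=u^*$ and $\Omega=\{i:u_i>y_0\}$.

\emph{Step 1: localization.} Let $L'=L^{(S)}-(r+\eps)I$. Since $\|A^{(S)}\|=d-\xi^{(S)}$, the series
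\[
(L')^{-1}=\sum_{k\geq0}\frac{(A^{(S)})^k}{(d-r-\eps)^{k+1}}
\]
converges with ratio at most $\vartheta=\frac{d-r-2\eps}{d-r-\eps}<1$. Its sum has non-negative entries and norm at most $1/\eps$. The same holds for the principal submatrices of $L'$.

Now $L'u=f(u)-(r+\eps)u\leq2K\one_\Omega$, so $u\leq2K(L')^{-1}\one_\Omega$. In particular $\Omega\neq\emptyset$. Let $W$ be the set of non-sinks within distance $R$ of $\Omega$, where $R$ is chosen below. Only terms with $k>R$ contribute outside $W$. Hence $\|u\one_{W^c}\|^2\leq C\vartheta^{2R}\#\Omega$.

Let $w$ equal $u$ outside $W$ and solve $(Lw)_i=(r+\eps)w_i$ on $W$. By the properties of $L'$, we have $w\geq0$ and $\|w\|^2\leq C\vartheta^{2R}\#\Omega$. Put
\[
v=(u-w)_+,\qquad B=\Big\{i\in\Omega:w_i>\min\Big(\frac{y_0}2,\frac{\eps y_0}{4K}\Big)\Big\}.
\]
Then $\#B\leq C\vartheta^{2R}\#\Omega$. The support $V$ of $v$ lies in $W$, and $v\geq y_0/2$ on $\Omega\setminus B$.

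For $i\in V$ we have $(Lv)_i\leq f(u_i)-(r+\eps)w_i$. If $i\notin\Omega$, the right side is at most $f(v_i)$, by the choice of $y_0$. In any case it is at most $f(v_i)+2Kw_i$. Therefore
\begin{equation}\label{eq:almost}
(Lv)_i\leq f(v_i)+\eps v_i\qquad(i\in V\setminus B).
\end{equation}

\emph{Step 2: the density increases towards branch points.} From the subgraph induced by $V$, delete one at a time vertices outside $B$ whose current degree is at most one, for as long as possible. Let $\mathcal C$ be what remains. Let $B'$ consist of $B$ and the vertices of degree at least three in $\mathcal C$.

Take $x\in V\setminus B'$. All but at most two neighbors of $x$ either lie outside $V$ or are roots of pendant trees of the subgraph induced by $V$, and these trees avoid $B$. Choose two neighbors $y,y'$ that include the exceptions. Let $a_0=v_x$. For $j\geq1$, let $a_j$ be the maximum of $v$ at depth $j$ in the pendant trees rooted at the other $d-2$ neighbors. Let $\ell\geq0$ be the largest depth that occurs.

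Applying \eqref{eq:almost} where these maxima are attained gives $g_j(a)\geq-\eps a_j>\Lambda a_j$ for $1\leq j\leq\ell$. The definition of $\Lambda$ then forces $g_0(a)\leq\Lambda a_0\leq-3\eps a_0$. But \eqref{eq:almost} at $x$ gives
\[
v_y+v_{y'}-2a_0+g_0(a)\geq-\eps a_0.
\]
So $x$ has a neighbor at which $v$ is at least $(1+\eps)v_x$.

Since $v\leq1$, following such neighbors from any point of $\Omega$ leads to $B'$ in at most $\log(2/y_0)/\log(1+\eps)$ steps. Thus $\#\Omega\leq C\,\#B'$.

\emph{Step 3: counting.} Let $\delta>0$, take $\alpha$ from \ref{R2}, and suppose $\#W\leq\alpha n$. Then $\sum_{x\in\mathcal C}(\deg_{\mathcal C}x-2)\leq2\delta\,\#W$. Only vertices of $B$ give negative terms, so $\#B'\leq3\,\#B+2\delta\,\#W$. As $\#W\leq d^{R+1}\#\Omega$, we get
\[
\#\Omega\leq C\big(\vartheta^{2R}+\delta d^{R+1}\big)\#\Omega.
\]
Choose $R$ and then $\delta$ so that this is impossible. Then $\#W>\alpha n$, and $M(G_n,S)\geq y_0\alpha d^{-R-1}$.
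\end{proof}

\begin{lemma}\label{lem:stable}
Assume $r<\kappa$ and $\sigma>\sigma_c$. There is $\eps>0$ such that $\xi^{(S_n)}\geq r+\eps$ w.h.p.
\end{lemma}

\begin{proof}
We may assume $r\geq0$. Fix $\sigma'\in(\sigma_c,\sigma)$ and $r<r_1<r_2<\kappa$. The positive constants $c_j$ and $x_0$ below depend on neither $n$ nor $\eps$. Write $S=S_n$ and suppose that $\xi=\xi^{(S)}\leq r+\eps\leq r_1$. Let $\varphi\geq0$ be an eigenvector for $\xi$, extended by zero on $S$, with $\|\varphi\|^2=n$.

We first show that $\varphi$ is spread out. The vector $v=(\varphi-x)_+$ has at most $n/x^2$ non-zero entries. By \eqref{eq:small} and \ref{R1}, w.h.p.\ for all $x\geq x_0$,
\[
r_2\|v\|^2\leq\langle v,Lv\rangle\leq\langle v,L\varphi\rangle\leq r_1\Big(\|v\|^2+x\sum_iv_i\Big).
\]
The function $\Xi(x)=\|(\varphi-x)_+\|^2$ has derivative $-2\sum_iv_i$. So $c_1\Xi\leq-x\Xi'$ with $c_1=2(r_2-r_1)/r_1$, and
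\begin{equation}\label{eq:ui}
\Xi(x)\leq n(x_0/x)^{c_1}\qquad(x\geq x_0).
\end{equation}
Choose a constant $x$ with $\Xi(x)\leq n/4$. Then $\|\min(\varphi,x)\|^2\geq n/4$, so $\sum_i\varphi_i\geq n/(4x)$. Also $\xi\geq\lambda_2s_n/n$ by \eqref{eq:small}. Summing the eigenvalue equation gives
\[
\sum_{j\in S}(A\varphi)_j=\xi\sum_i\varphi_i\geq c_2n.
\]

Let $S'$ be a uniform subset of $S$ of size $\lfloor\sigma'n\rfloor$, and let $Z=S\setminus S'$. Since $\|A\varphi\|^2\leq d^2n$, Chebyshev's inequality gives $\sum_{j\in Z}(A\varphi)_j\geq c_3n$ w.h.p. For the quadratic form $Q(v)=\langle v,Lv\rangle-r\|v\|^2$ we obtain
\[
Q\Big(\varphi+\frac{c_3}d\one_Z\Big)\leq\Big(\eps-\frac{c_3^2}d\Big)n.
\]
Take $\eps\leq c_3^2/(2d)$. By \eqref{eq:ui}, truncating $\varphi$ at a large constant yields a uniformly bounded $v\geq0$ that vanishes on $S'$ and has $Q(v)\leq-c_4n$. Since $F(y)=ry^2/2+o(y^2)$, a small constant $\tau>0$ gives $\tau v\leq1$ and $\mathcal E(\tau v)\leq-c_5n$.

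Run \eqref{eq:dyn} in $(G_n,S')$ from $\tau v$. At all times $K\sum_iu_i\geq\sum_iF(u_i)\geq c_5n$, so $M(G_n,S')\geq c_5/K$. But $m(\sigma')=0$, so by \eqref{eq:upper} this event has probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
By \eqref{eq:upper}, it suffices to fix $\sigma_2\in(\sigma,1)$ and show that $M(H_n)\geq m(\sigma_2)-o(1)$ in probability. We work in the configuration model, with $S_n=V_{s_n}$.

Suppose first that a hypothesis of Lemma~\ref{lem:finite} fails at density $\sigma_2$. We claim that almost surely $u^*_o=0$ unless the cluster of the root is finite. If $N\leq1$ almost surely, all clusters are finite. If $h_v(0)=0$ almost surely, then $u^*$ vanishes next to the root whenever the root is a sink. By unimodularity it vanishes next to every sink. An infinite $\mathbb T$ almost surely contains a sink, so each of its clusters touches a sink and $u^*\equiv0$. This proves the claim. On a finite cluster, $u^*$ is determined by the cluster and its degrees. So local convergence gives the bound for $\lfloor\sigma_2n\rfloor$ sinks, and monotonicity gives it for $s_n$ sinks.

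Otherwise, fix $\sigma_0\in(\sigma,\sigma_2)$ and $\eps>0$, and take $\Sigma$, $\chi$ and $\mu$ from Lemma~\ref{lem:finite}. Choose $\sigma'\in(\sigma,\sigma_0)$ at which Lemma~\ref{lem:stop} applies, and let $s=\lfloor\sigma'n\rfloor$. For every $R$ we have $\mu_{\sigma',R}\succeq\mu_{\sigma_0}\succeq\mu$.

Lift the final messages to the universal cover. Since $\chi\leq\phi$, inequality \eqref{eq:unroll} applies, and for large $n$
\[
M(H_n)\geq M(G_n,V_s)\geq\frac1n\sum_{i\notin V_s}\psi\big(X^s_\infty(\bar e):e\text{ at }i\big).
\]
By Lemma~\ref{lem:stop}, with probability at least $1-3\eps-o(1)$, replacing $X^s_\infty$ by $X^s_R$ changes the right side by at most $\eps$. After this replacement, it converges in probability to $(1-\sigma')\E\psi(b_1,\dots,b_D)$, where the $b_j$ are independent with law $\mu_{\sigma',R}$. By Lemma~\ref{lem:finite}(b), this limit is at least
\[
(1-\sigma_2)\,\E\psi(h_1,\dots,h_D)-\eps\bar d=m(\sigma_2)-\eps\bar d.
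\]
Since $\eps$ is arbitrary, the bound follows. The last assertion holds because a monotone function has at most countably many discontinuities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with (ii). By Lemma~\ref{lem:Lambda}, $r<\kappa$. By \eqref{eq:small} and \ref{R1}, there are $\eps,\beta_1>0$ such that w.h.p.\ $\xi^{(S)}\geq r+2\eps$ whenever $0<\#S^c\leq\beta_1n$. If such a set $S^c$ is viable, Lemma~\ref{lem:gap} gives $\#S^c\geq nM(G_n,S)\geq\beta n$. Decreasing $\beta$ so that $\beta\leq\beta_1$ proves the first claim. If $r<0$, then $\xi^{(S)}\geq0$ shows that Lemma~\ref{lem:gap}, with $\eps=|r|/2$, applies to every healthy $(G_n,S)$. For $\sigma<\sigma_c$, Theorem~\ref{thm:lln} gives $M(H_n)>0$ w.h.p., hence $M(H_n)\geq\beta$. Then $m(\sigma)\geq\beta$ by \eqref{eq:upper}.

For (i), if $\sigma<\sigma_c$ then $m(\sigma+)>0$, and $H_n$ is w.h.p.\ healthy by Theorem~\ref{thm:lln}. By (ii), $H_n$ is w.h.p.\ deadly when $\sigma>1-\beta$, so $\sigma_c\leq1-\beta$. If $\sigma>\sigma_c$, Lemmas~\ref{lem:stable} and~\ref{lem:gap} show that w.h.p.\ $M(H_n)$ is either zero or at least a positive constant. Since $m(\sigma)=0$, \eqref{eq:upper} excludes the second alternative.

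For (iii), choose $a=(a_0,\dots,a_\ell)$ with all $g_j(a)\geq0$. By \ref{R3}, with probability bounded away from zero there is a triangle whose neighborhood of radius $\ell+1$ contains no other cycle and no sink. Give the value $a_j$ to the vertices at distance $j\leq\ell$ from the triangle, and $0$ to all others. This is a non-zero subsolution, so its support is a viable patch.

For (iv), $\rho^*\leq\max f'<\kappa$, so $\Lambda<0$ by Lemma~\ref{lem:Lambda}. Write $\bar u$ for the mean of $u$. By \ref{R1}, w.h.p.\ $\lambda_2\geq\max f'$. Taylor's formula for $F$ at $\bar u$ then gives
\[
\mathcal E(u)\geq\frac{\lambda_2-\max f'}2\sum_i(u_i-\bar u)^2-nF(\bar u)\geq-nF(\bar u).
\]
Choose $0<b<a\leq1$ with $F(b)<F(a)$, and start \eqref{eq:dyn} from $a\one_{S_n^c}$. If $\sigma$ is small, the initial mean exceeds $b$ and the initial energy is below $-nF(b)$. So the mean never equals $b$, and $M(H_n)\geq b$. By \eqref{eq:upper}, $m(\sigma)\geq b$, and therefore $\sigma_c>0$.
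\end{proof}

\begin{remark}\label{rem:nonlocal}
Theorem~\ref{thm:lln} does not follow from local convergence alone. Take $f(y)=\rho y(1-y)(y-\theta)$ with $1/2<\theta<1$ and $\rho$ small. For $d=4$ we have $\sigma_c>0$, by Theorem~\ref{thm:main}(iv). Now arrange the vertices in a cycle of layers whose common size tends to infinity slowly. Join consecutive layers by independent random $2$-regular bipartite graphs. The local limit is again the $4$-regular tree, but the habitat is w.h.p.\ deadly for every $\sigma>0$.

Indeed, w.h.p.\ some layer consists of sinks. If $u^*\neq0$, its layer maxima form a non-zero subsolution for the law $f/2$ on a path with sinks at both ends. Let $b$ be the largest steady state of that path, with $b_0=0$, and put $\delta_i=b_i-b_{i-1}$. Let $j$ be the first index with $\delta_{j+1}\leq0$. From $\delta_i-\delta_{i+1}=f(b_i)/2$ we get $b_j>\theta$ and $\delta_j=O(\rho)$. Summing the identities $\delta_i^2-\delta_{i+1}^2=f(b_i)(\delta_i+\delta_{i+1})/2$ gives first $\max_{i\leq j}\delta_i=O(\sqrt\rho)$ and then
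\[
\delta_1^2=F(b_j)+O(\rho^{3/2})\leq\rho\,\frac{1-2\theta}{12}+O(\rho^{3/2})<0,
\]
a contradiction.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:bin}]
We may assume $\eps<\min\{\theta/2,\rho^*\}$. Let $\gamma=c\sigma\leq\rho^*+1$, and let $u(t)$ solve \eqref{eq:dyn} from $\one_{S_n^c}$. Constants depend only on $f$.

The $z_i$, $i\notin S_n$, are independent binomial variables with mean tending to $\gamma$. So w.h.p.\ $\sum z_i=(\gamma(1-\sigma)+o(1))n$ and $\sum z_i^2\leq Cn$. Initially $\langle u,Lu\rangle=\sum z_i$. Since the energy does not increase, $\langle u,Lu\rangle\leq Cn$ at all times.

Fix a small $\eta>0$ and let $c$ be large. By the Chernoff bound and a union bound over at most $4^n$ pairs, w.h.p.\ any two disjoint sets of at least $\eta n$ vertices are joined by at least $c\eta^2n/2$ edges. Apply this to the $\lceil\eta n\rceil$ highest and the $\lceil\eta n\rceil$ lowest values of $u$. The remaining values then lie in an interval of length at most $(2C/(c\eta^2))^{1/2}\leq\eta$. Hence $\sum_i(u_i-\bar u)^2\leq3\eta n$. Summing \eqref{eq:dyn} and using the Cauchy--Schwarz inequality, we get, uniformly in time,
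\[
\frac{d\bar u}{dt}=\frac1n\sum_if(u_i)-\frac1n\sum_{i\notin S_n}z_iu_i=f(\bar u)-\gamma\bar u+O(\sqrt\eta).
\]
In the limit $t\to\infty$, the biomass $M=M(H_n)$ satisfies $f(M)-\gamma M=O(\sqrt\eta)$.

For small $\eta$ there are three consequences. First, $M\notin[\eps,\theta-\eps]$, because $f$ is negative on this interval. Second, if $\gamma\geq\rho^*+\eps/2$, then $M\leq\eps$. Third, if $\gamma\leq\rho^*-\eps/2$, then $\bar u$ cannot decrease through a maximizer $a\in(\theta,1)$ of $f(y)/y$, so $M\geq\theta$.

By Theorem~\ref{thm:lln}, the corresponding weak inequalities hold for $m$ at its continuity points in $(0,(\rho^*+1)/c]$, which are dense. As $m$ is non-increasing, $\sigma^*=\sup\{\sigma:m(\sigma)\geq\theta-\eps\}$ has the required properties.
\end{proof}

\section{Conclusion}

In sparse random habitats, the responses of the limiting tree take over the role that the Dirichlet eigenvalue plays for logistic growth. For every growth law, they determine the equilibrium biomass at all but countably many sink densities. On random regular graphs with $\Lambda_d(f)<0$ they also determine the extinction threshold, and a viable patch must contain a positive fraction of the network. When $\Lambda_d(f)>0$, one short cycle can sustain the population.

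We have not treated the cases $\sigma=\sigma_c$ and $\Lambda_d(f)=0$, and the proofs give no estimate of the width of the threshold. Other open questions are the limiting survival probability when $\Lambda_d(f)>0$, the analogue of Theorem~\ref{thm:main} for irregular degrees, and the size of the initial population needed to settle a healthy habitat.

\end{document}
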